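# Multi-Prize Tickets Learn Features: Pruning a Random Binary Network to Learn Juntas on the Uniform Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffenderfer and Kailkhura (2021) proposed that accurate binary networks can be obtained by pruning random ones, and gave an algorithm, **biprop**, to search for them. Their existence theorem leaves open whether this search can learn features from data. We prove that it can, in a network with one hidden layer, random binary weights, sign activations and fixed random thresholds. Both masks are updated at every step, using the squared loss, very high pruning rates and layer-dependent step sizes, one of which is randomly jittered.

Let the inputs be uniform on $\{\pm1\}^d$, and let the target be any Boolean function of $k$ unknown coordinates. If the target has leap one (the merged-staircase property), the pruned network classifies every input correctly with high probability, given $(2^k\log d)^{O(1)}$ examples. The width and the number of steps are $2^{O(k)}$, independent of $d$. For each fixed leap $r\ge2$, the same holds with $d^{r-1}(2^k\log d)^{O_r(1)}$ examples, provided the examples receive fixed random weights and the gradient is centered accordingly. This exponent matches the correlational query lower bound for algorithms making $d^{1+o(1)}$ queries. No genericity assumption on the target is needed.

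For fixed $k$, rotation-invariant training of a dense full-precision network needs $\Omega(d/\log d)$ examples. Kernel methods need $\Omega(d^k)$ on some leap-one targets. The exponents hidden in our $O(\cdot)$ notation are large, so the results are asymptotic.

## 1 Introduction

A random neural network can contain a subnetwork that is accurate without any weight training (Ramanujan et al., 2020; Malach et al., 2020). The Multi-Prize Lottery Ticket Hypothesis adds that such a subnetwork can be binary. Diffenderfer and Kailkhura (2021) proved existence for binary weights and real activations (MPT-1/32). In experiments, they also found tickets with binary weights and binary activations (MPT-1/1).

Their existence proof builds the mask from the weights of a known target, whereas biprop sees only examples. It assigns a score to each edge, moves the scores along a straight-through gradient, and keeps the edges whose scores are largest in magnitude. The network is a discontinuous function of these scores, and the update is not the gradient of its loss.

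The main reason to train a network instead of a kernel machine is that the network can learn features. Pruning can therefore replace weight training only if it also learns features. A standard test is to learn a *junta*, a function of a few unknown coordinates. Its difficulty for gradient methods is measured by its *leap*, the number of new coordinates that must be discovered at once. Abbe et al. (2023) conjectured that SGD learns generic juntas of leap $r$ from about $d^{\max(r-1,1)}$ examples. We prove a counterpart for pruning.

> **Feature learning by pruning.** *On uniform Boolean inputs, the configuration of biprop in Section 2.2 learns every fixed Boolean junta of leap $r$ from $\tilde O(d^{r-1})$ examples. It prunes a random fully binary network whose width does not depend on $d$. For $r\ge2$ it uses reweighted examples and a centered gradient.*

**Contributions.** First, we determine the function that the algorithm learns, including when it learns only part of the target. Second, we obtain bounds that are polynomial in $2^k$ and hold for every target in the class, with both layers updated throughout. We know of no result with these properties for full-precision SGD. Third, we identify the mechanism. A large step on the score of a relevant edge keeps that edge in the mask, and the random output weights then pass each discovery from one neuron to all the other active neurons.

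**Results.** At any fixed leap, juntas on $O(\log d)$ coordinates are learned in polynomial time. At leap one and fixed $k$, pruning needs polylogarithmically many examples. Gradient descent on a dense network with Gaussian initialization needs nearly linearly many, whatever its width and depth. In this setting a fully binary ticket provably outperforms a weight-trained network.

## 2 Feature Learning by Pruning: Theory and Algorithms

### 2.1 Proving That Multi-Prize Tickets Learn Features

Write $\chi_V(x)=\prod_{i\in V}x_i$ and $f=\sum_V\hat f(V)\chi_V$. Call $W\subseteq[d]$ *$r$-closed* if no $V$ with $\hat f(V)\ne0$ satisfies $1\le|V\setminus W|\le r$. Intersections of $r$-closed sets are $r$-closed, so there is a smallest one, $U_r$. Put
$$f_r=\mathbb E[f\mid x_{U_r}].$$
The *leap* of $f$ is the least $r$ with $f_r=f$. For example, $x_1+x_1x_2+x_1x_2x_3$ has leap one, as does every nonconstant monotone function. The function $x_1+x_1x_2x_3$ has leap two.

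**Theorem 1** (Informal Statement of Theorem 2). *Fix $r\ge1$. Let $f$ depend on at most $k$ coordinates and take values in $[-1,1]\cap Q^{-1}\mathbb Z$. Let $N\ge\max(2^k,Q)$ be sufficiently large. Run Algorithm 1 with the hyperparameters of Appendix A on*
$$n=d^{r-1}(N\log d)^{O_r(1)}$$
*examples with uniform inputs. The width and the number of steps are $N^{O(1)}$. With probability at least $1-1/N$, the resulting MPT-1/1 reads exactly the coordinates in $U_r$ and is within $1/N$ of $f_r$ on every input.*

*Sketch of Proof.* The network is discrete, so each hidden gradient is either negligible or bounded away from zero (Lemma 2). A large, jittered step turns a gradient of the second kind into a score that remains above the pruning cutoff. Each neuron that matters therefore only gains inputs, and only from $U_r$ (Lemma 3).

A single neuron can miss a coordinate because Fourier coefficients cancel. If discovery stalls, however, the surrogate derivatives of the neurons span all functions of the known coordinates, so some neuron detects a new one. The output then depends on this coordinate through a sum of random signs. This gives every other active neuron a gradient on it. After $2k+1$ steps all active neurons read $U_r$ (Lemma 4).

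The output mask moves more slowly. Counting the edges that cross its cutoff shows that the output follows a stable linear recursion toward $f_r$ (Lemma 5). ∎

### 2.2 Finding the Tickets

The network has $m$ hidden neurons. Its weights $B\in\{\pm1\}^{m\times d}$ and $a\in\{\pm1\}^m$ are uniformly random. Its thresholds $b_j$ are uniform on $\{\pm\frac12,\pm\frac32,\dots,\pm(R-\frac12)\}$. These variables are independent and never change. Given masks $M\in\{0,1\}^{m\times d}$ and $o\in\{0,1\}^m$, define
$$z_j=\alpha\Big(\sum_iM_{ji}B_{ji}x_i+b_j\Big),\qquad h_j=\operatorname{sign}(z_j),\qquad g=\beta\sum_jo_ja_jh_j.$$
The gains $\alpha,\beta$ are constant, as they are in biprop under the Signed Constant initialization. The surrogate derivative is that of biprop's quadratic spline:
$$\psi(z)=2\max(1-|z|,0).$$

For $r\ge2$ we draw one small random vector $\mu$ and give an example the weight $w(x)=\prod_i(1+\mu_ix_i)$. For $r=1$ we take $\mu=0$, so the gradients below are the usual straight-through gradients. Write $\hat{\mathbb E}[F]=\frac1n\sum_sw(x^{(s)})F(x^{(s)},y^{(s)})$.

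**Algorithm 1** (biprop with one hidden layer).

1. Draw independent scores $S_{ji}\sim\mathcal N(0,1)$ and $v_j\sim\mathrm{Unif}[0,1]$.
2. For $t=0,\dots,T-1$, let $M$ keep the $K$ largest $|S_{ji}|$ and let $o$ keep the $\kappa$ largest $|v_j|$. Call the resulting network $g_t$. Update both layers:
$$\hat G_{ji}=\hat{\mathbb E}\big[(g_t-y)\psi(z_j)(x_i-\mu_i)\big],$$
$$S_{ji}\gets S_{ji}-\eta_t\,\alpha\beta\,o_ja_jB_{ji}\hat G_{ji},\qquad v_j\gets v_j-\eta'\beta a_j\hat{\mathbb E}[(g_t-y)h_j].$$
3. Compute the masks once more and return $g_T$.

Ties may be broken arbitrarily. The proof also applies if each update is multiplied by the sign of its score, as happens when one differentiates through the absolute value.

Apart from $\mu$, this configuration differs from the original experiments in its random thresholds, its full-batch squared loss, and its separate score distributions, pruning rates and step sizes for the two layers. The step $\eta_t$ is random within a factor of two. The first masks are computed from the scores instead of being set to one.

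## 3 Comparison with Other Learners

The following lower bounds use standard arguments, which we include in Appendix C to make the comparison precise. Inputs are uniform and labels are noiseless.

### 3.1 Can weight training match these tickets?

A learner is *rotation invariant* if the law of its prediction is unchanged when one orthogonal map is applied to all training inputs and to the test input. This includes gradient descent and SGD on any network that reads its input through a fully connected layer with i.i.d. centered Gaussian weights (Ng, 2004).

**Proposition 1.** *Let $f$ depend on at most $k$ coordinates, with $|f|\le1$. Every rotation-invariant learner using $n$ examples has expected squared error at least*
$$\operatorname{Var}(f)-\frac{2n\ln(d+1)}{\lfloor d/k\rfloor}.$$

### 3.2 Can a kernel method match them?

For $|A|=k\ge2$, let $f_A$ be $\chi_A$ with its value at $x_A=(1,\dots,1)$ reversed. Each coordinate in $A$ has a nonzero degree-one coefficient, so $f_A$ has leap one.

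**Proposition 2.** *Suppose a predictor lies in a space of dimension at most $n$ chosen without seeing the labels. Its root mean squared error on $f_A$, with $A$ uniformly random, is at least*
$$\Big(1-n\Big/\tbinom dk\Big)_+^{1/2}-2^{1-k/2}.$$

### 3.3 Can the exponent be lowered?

A correlational query returns $\mathbb E[f\varphi]$ to tolerance $\vartheta$, for a chosen $\varphi$ with $\|\varphi\|_2\le1$. The next bound is essentially due to Abbe et al. (2023).

**Proposition 3.** *Let $f$ depend on at most $k\le d/3$ coordinates and have leap $r\ge2$. Permute the coordinates outside $U_{r-1}$ at random. Against any algorithm making $q$ queries, the oracle can answer as though the target were $f_{r-1}$, except with probability at most*
$$\frac{q\,2^k}{\vartheta^2\binom{d-k}{r}}.$$

For fixed $N$, Algorithm 1 uses the labels through $O(d)$ empirical correlations. With that many queries, Proposition 3 requires $\vartheta^{-2}=\Omega(d^{r-1})$. This matches Theorem 2 under the usual correspondence $n\approx\vartheta^{-2}$. It is a statement about the query model and not about all learners.

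**Key Takeaways.** For the targets $f_A$ with fixed $k\ge4$, a small constant error has the following cost.

| Learner | Examples |
|---|---|
| Any fixed kernel | $\Omega(d^k)$ |
| Rotation-invariant training of a dense network | $\Omega(d/\log d)$ |
| MPT-1/1 found by Algorithm 1 | $(\log d)^{O(1)}$ |

For $k=\lfloor\log_2d\rfloor$, Algorithm 1 runs in polynomial time, while kernels need $d^{\Omega(\log d)}$ examples.

## 4 Discussion and Implications

**Algorithmic.** The hidden mask records whether a gradient has been appreciable and discards its magnitude. Weak and strong signals therefore produce the same weight. This is why one range of step sizes serves every stage of discovery.

**Theoretical.** Symmetries can prevent mean-field SGD from learning some merged-staircase functions (Abbe et al., 2022). Here finite width removes the obstruction, because the output signs almost never cancel exactly. Our result does not settle the leap conjecture for SGD. It also leaves open whether biprop attains the exponent $r-1$ without reweighting when $r\ge2$.

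**Practical.** We treat one hidden layer, uniform inputs and pruning rates far above those used in experiments. Proposition 1 does not cover Adam or sparse initialization. The theorem shows that pruning can learn features and can beat standard weight training, but it does not predict accuracy on image benchmarks.

## A Hyperparameter Configurations

All hyperparameters depend only on $N,d,r$. We have not optimized the exponents.

| Quantity | Value |
|---|---|
| Width | $m=N^{134}$ |
| Output edges kept | $\kappa=N^{65}$ |
| Hidden edges kept | $K=2\kappa N$ |
| Threshold range | $R=N^8$ |
| Gains | $\alpha=1/(2R)$, $\beta=N^{-52}$ |
| Steps | $T=N^{79}$ |
| Output step size | $\eta'=\zeta/(m\beta^2)$, where $\zeta=N^{-68}$ |

Define also
$$\Lambda=2\sqrt{\ln(md)},\qquad \tau=\frac{\beta}{2RN^{3r-1}},\qquad \omega=\frac{\Lambda N^2\kappa T}{\tau},$$
$$\nu=\frac1{4\Lambda\omega T},\qquad \sigma=\frac{\nu}{N\kappa\sqrt d},\qquad \nu_0=\frac{\nu\sigma^{r-1}}{2N\kappa}.$$

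The hidden step size is $\eta_t=\omega_t/(\alpha\beta\sigma^{r-1})$, with the $\omega_t$ independent and uniform on $[\omega,2\omega]$.

Set $\mu=\sigma\xi$. If $r=1$, take $\xi=0$. Otherwise the $\xi_i$ are independent and uniform on $N^{-3}\{1,\dots,N^3\}$.

The number of examples is $n=\lceil N\Lambda^2/\nu_0^2\rceil$. This is at most $d^{r-1}(N\ln d)^{C_r}$, where $C_r$ depends only on $r$.

## B Convergence of the Pruned Network to the Target

Let $1\le k\le d$ and $d\ge2$. The examples are independent, with $x$ uniform on $\{\pm1\}^d$, $|y|\le1$ and $\mathbb E[y\mid x]=f(x)$. The function $f$ depends only on a set $A$ of $k$ coordinates and takes values in $Q^{-1}\mathbb Z$, where $Q$ is a positive integer.

The integer $N$ satisfies $N\ge\max(2^k,Q,N_0(r))$, with $N_0(r)$ sufficiently large. In particular $k\le\log_2N$. Constants in $O(\cdot)$ are absolute in this appendix. Write $U=U_r$, which is contained in $A$. Inner products and Fourier coefficients refer to the uniform measure.

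Relabel the neurons in decreasing order of their initial output scores. This does not affect the law of the other variables. We use the following terms for neuron $j$:

- It is *active* if $o_j=1$, and *near* if $j\le2\kappa$.
- Its *support* is $\{i:M_{ji}=1\}$.
- Its *type* is $\theta=(B_j|_U,b_j)$, and its *mark* is $(\theta,a_j)$.

There are at most $4N^9$ marks, all with the same probability $\pi$. Put $\Delta=N^{39}$. Define $s_*$ by $\Pr(|\mathcal N(0,1)|>s_*)=2K/(md)$, so that $1\le s_*\le\Lambda$.

**Lemma 1.** *With probability at least $1-1/(2N)$, all of the following hold.*

**(a)** *All initial hidden scores have magnitude at most $\Lambda$, and at least $K$ have magnitude above $s_*$. Those of near neurons have magnitude below $s_*-1/\Lambda$.*

**(b)** *Initially $|m(1-v_j)-j|\le\Delta$ for $j\le2\kappa$, and $m(v_\kappa-v_{\kappa+1})\ge N^{-2}$.*

**(c)** *In every interval $I\subseteq[2\kappa]$, the count of each mark is within $\Delta$ of $\pi|I|$.*

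**(d)** *For $W\subseteq A$, $i\in A$ and $0\le\ell<r$, the polynomial*
$$\sum_{V\ni i,\ |V|=\ell+1}\widehat{f\chi_W}(V)\prod_{i'\in V\setminus\{i\}}\xi_{i'}$$
*is either identically zero or nonzero at the chosen $\xi$.*

**(e)** *Every example has $w(x)\le e$. For all functions $F_1,F_2$ of $x_A$ bounded by $\kappa$, and all $Z\in\{1,x_1-\mu_1,\dots,x_d-\mu_d\}$,*
$$\big|\hat{\mathbb E}[(F_1+yF_2)Z]-\mathbb E[w(F_1+fF_2)Z]\big|\le\nu\sigma^{r-1}.$$

**(f)** *Whenever $j$ is near and active, $i\in A$ and $|\hat G_{ji}|\ge\tau\sigma^{r-1}/2$, the updated score satisfies $|S_{ji}|>\Lambda+1$.*

*Proof.* (a) The first two claims follow from the Gaussian tail bound and Chernoff's inequality. The Gaussian hazard rate at $s\ge0$ is at most $s+1$. Lowering $s_*$ by $1/\Lambda$ therefore multiplies the tail probability by at most $e^2$. The last claim fails with probability at most $2\kappa d\cdot2e^2K/(md)=O(N^{-3})$.

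(b) The number of output scores above $1-s/m$ is binomial with mean $s$. Apply Chernoff's inequality at $s=j\pm\Delta$, using $\Delta^2/\kappa=N^{13}$. A spacing of $m$ uniform points has density at most $m$, so the second claim fails with probability at most $N^{-2}$.

(c) Apply Hoeffding's inequality and a union bound over marks and intervals.

(d) This is trivial for $r=1$. Otherwise there are at most $2^kk^2$ nonzero polynomials, each of degree below $k$. By the Schwartz–Zippel lemma, the total failure probability is at most $k^3/N^2$.

(e) By linearity, it suffices to have accuracy $\nu_0$ for the at most $2N(d+1)$ variables $w\mathbf 1\{x_A=u\}Z$ and $wy\mathbf 1\{x_A=u\}Z$. Let $H=N\kappa/\nu$. Then $\|\mu\|_2\le1/H$ and $H\ge N\Lambda^2\ge N\ln d$. Since $w\le\exp(\mu\cdot x)$,
$$\Pr(w>e)\le e^{-H^2/2},\qquad \mathbb Ew^2=\prod_i(1+\mu_i^2)\le2.$$
Both $n$ and $1/\nu_0$ are at most $(Hd)^{O(r)}$. Thus no example has $w>e$, except with probability $N^{-2}$. By Cauchy–Schwarz, replacing $w$ by $w\mathbf 1\{w\le e\}$ changes each mean by at most $\nu_0/2$. The truncated variables are bounded by $2e$. Hoeffding's inequality with $n\nu_0^2\ge N\Lambda^2$ gives the remaining accuracy $\nu_0/2$ for all of them, except with probability $N^{-2}$.

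(f) Condition on everything that precedes the draw of $\omega_t$. The updated score is uniform on an interval of length at least $\omega\tau/2$. It lies in $[-\Lambda-1,\Lambda+1]$ with probability at most $8\Lambda/(\omega\tau)$. Summing over $2\kappa kT$ choices gives $16k/N^2$.

The total failure probability is $O(k^3/N^2)\le1/(2N)$. ∎

We assume (a)–(f) from now on. For a function $F$ of $x_A$, define the vector $\Gamma_i(F)\in\mathbb R^r$ by
$$\Gamma_i^\ell(F)=\sum_{V\ni i,\ |V|=\ell+1}\hat F(V)\prod_{i'\in V\setminus\{i\}}\xi_{i'},\qquad 0\le\ell<r.$$
It is linear in $F$, and $\Gamma_i^0(F)=\hat F(\{i\})$. Call the edge $(j,i)$ *excited* at step $t$ if $j$ is active and
$$\Gamma_i\big((g_t-f)\psi(z_j)\big)\ne0.$$

If a neuron has support $W\subseteq U$, then
$$\psi(z_j)=2-\frac1R\Big|\sum_{i\in W}B_{ji}x_i+b_j\Big|. \tag{1}$$
This is strictly positive and is a multiple of $1/(2R)$.

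**Lemma 2.** *Suppose every active neuron has support in $U$ at step $t$, and let $j$ be active. If $(j,i)$ is excited, then $i\in U$ and $|\hat G_{ji}|\ge\tau\sigma^{r-1}/2$. Otherwise $|\hat G_{ji}|\le2\nu\sigma^{r-1}$.*

*Proof.* Let $F=(g_t-f)\psi(z_j)$. Then $\|F\|_\infty\le2(\beta\kappa+1)\le\kappa$, so $\sum_V|\hat F(V)|\le N\kappa$.

Both $g_t$ and $\psi(z_j)$ are functions of $x_U$. Since $U$ is $r$-closed, every monomial of $F$ that contains a coordinate outside $U$ contains more than $r$ such coordinates. Hence $\Gamma_i(F)=0$ for $i\notin U$.

The function $w$ is the density of the product measure with means $\mu$. Therefore
$$\mathbb E[wF(x_i-\mu_i)]=(1-\mu_i^2)\sum_{V\ni i}\hat F(V)\,\sigma^{|V|-1}\prod_{i'\in V\setminus\{i\}}\xi_{i'}. \tag{2}$$
If $\Gamma_i(F)=0$, this has magnitude at most $\sigma^rN\kappa\le\nu\sigma^{r-1}$.

Otherwise let $\ell$ be the first index with $\Gamma_i^\ell(F)\ne0$. The values of $F$ are multiples of $\beta/(2RQ)$. Hence $\Gamma_i^\ell(F)$ is a multiple of $\beta/(2RQ2^kN^{3\ell})$, which is at least $\tau$. The magnitude of (2) is then at least $(1-\sigma^2)\sigma^\ell(\tau-\nu)$.

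Both claims now follow from (e), since $\nu\le\tau/10$ and $\sigma\le1/10$. ∎

We next show that the hidden mask retains every excited edge.

**Lemma 3.** *Suppose only near neurons are active at steps $0,\dots,t-1$. At time $t$, the support of each near neuron $j$ consists exactly of those $i$ for which $(j,i)$ was excited at an earlier step. In particular, it lies in $U$.*

*Proof.* We use induction on $t$, so Lemma 2 applies to all earlier steps. The steps at which an edge is not excited change its score by at most $4\omega\nu T=1/\Lambda$ in total. There are three groups of edges.

1. Edges that have been excited have $|S_{ji}|>\Lambda$, by (f) applied at their last excitation. There are at most $2\kappa k\le K$ of them.
2. Edges of neurons that are not near retain their initial scores. All have $|S_{ji}|\le\Lambda$, and at least $K$ have $|S_{ji}|>s_*$.
3. The remaining edges of near neurons have $|S_{ji}|<s_*$.

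The top $K$ edges include all of the first group and none of the third. ∎

Define the *position* of neuron $j$ by $p_j=m(v_j-1)+\kappa$. Its update is
$$p_j(t+1)=p_j(t)+\frac\zeta\beta\,\hat{\mathbb E}[(y-g_t)a_jh_j]. \tag{3}$$
All displacements below are smaller than $\kappa$, which is much smaller than $m$. The active neurons are therefore those with the $\kappa$ largest positions. Put $t_0=2k+1$.

**Lemma 4.** *Outside a further event of probability at most $1/(2N)$, the following holds. The active set is $[\kappa]$ at times $0,\dots,t_0$, and every active neuron has support $U$ at time $t_0$.*

*Proof.* By (3), one step moves a position by at most $e\zeta(\beta\kappa+1)/\beta\le6N^{-3}$. The first $t_0$ steps move it by less than $N^{-2}/2$. By (b), the active set does not change.

*A reference process.* We define sets $W_\theta(t)\subseteq U$ that do not depend on the output signs, starting from $W_\theta(0)=\emptyset$. Let $h_\theta$ and $\psi_\theta$ be the activation and surrogate derivative of type $\theta$ with support $W_\theta(t)$. At step $t$, add $i\in U\setminus W_\theta(t)$ if
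$$\Gamma_i(f\psi_\theta)\ne0\qquad\text{or}\qquad\Gamma_i(h_{\theta'}\psi_\theta)\ne0\ \text{ for some type }\theta'. \tag{4}$$

Let $Z_{\theta'}$ be the sum of $a_j$ over the neurons $j\le\kappa$ of type $\theta'$. If the actual supports agree with the reference sets at time $t$, then
$$\Gamma_i\big((g_t-f)\psi_\theta\big)=\beta\sum_{\theta'}Z_{\theta'}\Gamma_i(h_{\theta'}\psi_\theta)-\Gamma_i(f\psi_\theta). \tag{5}$$
If (4) fails, this vanishes. If only its first alternative holds, this is nonzero.

Suppose the second alternative holds for $\theta'$. Condition on $\xi$, on the types, and on the output signs of all other types. At most one value of $Z_{\theta'}$ makes the right side of (5) vanish. If $\theta'$ has at least $N^{56}/4$ members in $[\kappa]$, that value has probability at most $2N^{-28}$.

This condition on the type counts is implied by (c) and does not involve $a$. There are at most $N^{10}$ triples $(\theta,i,t)$ with $t<t_0$. By a union bound and Lemma 3, the actual supports follow the reference process through time $t_0$, outside an event of probability $2N^{-18}$.

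*Discoveries spread.* The function $h_\theta$ is constant if $|b_\theta|>|W_\theta|$. Otherwise it depends on every coordinate in $W_\theta$. The set of coordinates on which some activation depends is thus
$$D_t=\bigcup\{W_\theta(t):|b_\theta|<|W_\theta(t)|\}.$$
These sets increase with $t$.

Suppose $h_{\theta'}$ depends on $x_i$ and $i\notin W_\theta(t)$. The difference $h_{\theta'}|_{x_i=1}-h_{\theta'}|_{x_i=-1}$ has one sign and is not identically zero. Moreover, $\psi_\theta$ is positive and does not depend on $x_i$. Hence $\Gamma_i^0(h_{\theta'}\psi_\theta)\ne0$. It follows that
$$D_t\subseteq W_\theta(t+1)\quad\text{for every }\theta. \tag{6}$$

*Discovery does not stall.* Suppose $D_{t+1}=D_t=D\ne U$. Consider the types with $|b_\theta|\le|D|+\frac12$. By (6), their supports at time $t+1$ contain $D$. They equal $D$, because any further coordinate would belong to $D_{t+1}$.

The functions $\psi_\theta$ of these types span all functions of $x_D$. This is clear if $D=\emptyset$. Otherwise fix the signs $B_D$ and put $b=\frac12-|D|$. Formula (1) gives
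$$\psi_{(B,b-1)}-2\psi_{(B,b)}+\psi_{(B,b+1)}=-\frac1R\mathbf 1\{x_D=B_D\}.$$

Since $D$ is a proper subset of $U$, it is not $r$-closed. Choose $V$ with $\hat f(V)\ne0$ and $1\le|V\setminus D|\le r$, and choose $i\in V\setminus D$. Then $V\subseteq U$, because $U$ is $r$-closed. The coefficient of $f\chi_{V\cap D}$ at $V\setminus D$ is nonzero, so (d) gives $\Gamma_i(f\chi_{V\cap D})\ne0$.

By linearity, $\Gamma_i(f\psi_\theta)\ne0$ for one of the types under consideration. That type adds $i$, and its support then has size greater than $|b_\theta|$. Hence $i\in D_{t+2}$.

The set $D_t$ therefore grows at least once in every two steps until it equals $U$. Thus $D_{2k}=U$, and (6) completes the proof. ∎

It remains to follow the output mask. Neurons that become active later continue to change their supports, and we must bound their effect.

**Lemma 5.** *On the preceding events, only near neurons are active through time $T$, all neurons $j\le\kappa/2$ remain active, and $\|g_T-f_r\|_\infty\le1/N$.*

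*Proof.* Call a neuron *flat* if $|b_j|>k$, and *responsive* otherwise. A neuron is responsive with probability $\rho=k/R$. As long as Lemma 3 applies, the near neurons fall into three classes from time $t_0$ onward.

- A flat neuron has the constant signed feature $\phi=a_j\operatorname{sign}(b_j)$.
- A responsive neuron with $j\le\kappa$ has the fixed signed feature $\phi=a_j\operatorname{sign}(B_j|_U\cdot x_U+b_j)$.
- A responsive neuron with $j>\kappa$ is called *late*. Its signed feature is the constant $1$ or $-1$ until it first becomes active. Afterward we use only that the feature is a function of $x_U$ bounded by one.

*The linear recursion.* On functions of $x_U$, define
$$\mathcal Ku=(1-\rho)\langle u,1\rangle+\frac\pi2\sum_{\text{responsive marks}}\langle u,\phi\rangle\phi,$$
where each $\phi$ is computed with support $U$. Averaging over $B_j|_U$ shows that $\mathcal K$ is diagonal in the Fourier basis. Its eigenvalues $\lambda_V$ are at most one, and $\lambda_\emptyset\ge1/2$.

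If $U\ne\emptyset$, the threshold $\frac12-|U|$ has probability $1/(2R)$. It gives the features $\pm(2\cdot\mathbf 1\{x_U=B_U\}-1)$, whose nonconstant Fourier coefficients have magnitude $2^{1-|U|}$. Consequently every eigenvalue satisfies
$$\lambda_V\ge4^{-|U|}/R\ge N^{-10}.$$

For $t\ge t_0$, put
$$u_t=\frac\zeta\beta\sum_{s=t_0}^{t-1}(f_r-g_s),\qquad q_t=\beta\mathcal Ku_t,\qquad \varepsilon_t=g_t-q_t.$$
We prove by induction that only near neurons are active at time $t$ and that
$$\|\varepsilon_t\|_\infty\le N^{-2}/2. \tag{7}$$
Assume these statements at all times in $[t_0,t)$. The definitions give
$$q_{s+1}-f_r=(I-\zeta\mathcal K)(q_s-f_r)-\zeta\mathcal K\varepsilon_s.$$
Summing a geometric series in each Fourier coordinate, we obtain for $t_0\le s\le t$
$$|\hat q_s(V)-\hat f_r(V)|\le(1-\zeta\lambda_V)^{s-t_0}+N^{-2}/2,\qquad|\hat q_s(V)|\le2. \tag{8}$$
In particular,
$$\|u_s\|_2\le N^{11}/\beta,\qquad|\langle u_s,1\rangle|\le4/\beta. \tag{9}$$

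*Positions.* For $t_0\le s<t$, (7) and (8) give $\|g_s\|_\infty\le2N+1$. By (3), every position has moved by at most
$$O(N^{-2}+T\zeta N/\beta)=O(\kappa/N)$$
up to time $t$. By (b), only near neurons are active at time $t$, and all $j\le\kappa/2$ are active. Let $c_s$ be the $\kappa$-th largest position at time $s$. Then $c_*=\max_{t_0\le s\le t}|c_s|$ is $O(\kappa/N)$.

Consider a near neuron whose signed feature equals $\phi$ throughout $[t_0,s)$. In (3), replacing the sample average by the weighted expectation costs at most $\nu$, by (e). Removing the weight $w$ costs at most $\sigma N\kappa\le\nu$, by Fourier expansion. Also $\langle f,\phi\rangle=\langle f_r,\phi\rangle$. Since $2\nu T\zeta/\beta\le1$, we obtain
$$\big|p_j(s)-(\kappa-j)-\langle u_s,\phi\rangle\big|\le2\Delta. \tag{10}$$

*Counting active neurons.* Combine (10) with (c). At time $s$, the number of active neurons with a given flat mark is
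$$\pi\big(\kappa+\langle u_s,\phi\rangle-c_s\big)+O(\Delta). \tag{11}$$
The number with a given responsive mark and with $j\le\kappa$ is
$$\pi\big(\kappa-(c_s-\langle u_s,\phi\rangle)_+\big)+O(\Delta). \tag{12}$$

When a late neuron first becomes active, (9) and (10) force $j-\kappa\le c_*+4/\beta+2\Delta$. The number of late neurons that have been active by time $t$ is therefore at most
$$\rho(c_*+4/\beta)+O(N^9\Delta). \tag{13}$$

Exactly $\kappa$ neurons are active. Summing (11) and (12) over marks and using (13) gives
$$(1-\rho)|c_s|\le\rho\big(2c_*+\|u_s\|_2+4/\beta\big)+O(N^9\Delta).$$
Take the maximum over $s$. Since $\rho=k/N^8$ and $N^9\Delta=N^{-4}/\beta$, (9) yields $c_*=O(N^4/\beta)$.

*Closing the induction.* To compute $g_t/\beta$, multiply each count by its feature, and pair each mark with the mark of opposite output sign. Apart from the $O(\Delta)$ errors, the flat marks contribute $(1-\rho)\langle u_t,1\rangle$.

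In (12), replacing $c_t$ by zero changes the total by at most $\rho c_*$. Because $\lambda_+-(-\lambda)_+=\lambda$ for every real $\lambda$, the responsive marks then contribute $\frac\pi2\sum\langle u_t,\phi\rangle\phi$. The contribution of the late neurons is bounded by (13). Thus
$$\|\varepsilon_t\|_\infty=O\big(\beta\rho c_*+\rho+\beta N^9\Delta\big)=O(kN^{-4})\le N^{-2}/2.$$
This proves (7).

Finally, $\zeta\lambda_V(T-t_0)\ge N/2$. Summing (8) over the at most $N$ sets $V\subseteq U$ and using (7),
$$\|g_T-f_r\|_\infty\le N\big(e^{-N/2}+N^{-2}/2\big)+N^{-2}/2\le1/N.\qquad∎$$

These lemmas give the main result.

**Theorem 2.** *For every integer $r\ge1$ there are constants $N_0(r)$ and $C_r$ with the following property.*

*Let $d\ge2$, let $x$ be uniform on $\{\pm1\}^d$, and let $|y|\le1$. Suppose $f=\mathbb E[y\mid x]$ depends on at most $k$ coordinates, where $1\le k\le d$, and takes values in $Q^{-1}\mathbb Z$ for a positive integer $Q$. Fix an integer $N\ge\max(2^k,Q,N_0(r))$. Run Algorithm 1 with the hyperparameters of Appendix A, which use*
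$$n\le d^{r-1}(N\ln d)^{C_r}$$
*independent examples. With probability at least $1-1/N$:*

1. *The returned network satisfies $\|g_T-f_r\|_\infty\le1/N$.*
2. *The input coordinates connected to the output are exactly those in $U_r$.*
3. *At most $(k+1)\kappa$ retained edges lead to the output.*

*In particular, if $f$ is $\{\pm1\}$-valued and has leap at most $r$, then $\operatorname{sign}(g_T)=f$ on every input.*

*Proof.* The events of Lemmas 1 and 4 hold together with probability at least $1-1/N$. Lemma 5 gives the first claim and shows that Lemma 3 applies through time $T$. Every active neuron therefore has support in $U$. The neurons $j\le\kappa/2$ are active and have support exactly $U$. This gives the second and third claims. ∎

## C Lower Bounds for the Comparisons

*Proof of Proposition 1.* Let $X$ be the matrix of training inputs and $x$ the test input. The labels are determined by $X$, and $\|x\|_2$ is fixed. Given $X$, rotation invariance implies that the law of the prediction depends on $x$ only through $Xx$.

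Choose $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. The blocks of $x$ are independent given $X$, and $Xx$ takes at most $(d+1)^n$ values. Hence some block $A$ satisfies
$$I(x_A;Xx\mid X)\le\frac{n\ln(d+1)}{\lfloor d/k\rfloor}.$$
Coordinate permutations are orthogonal, so we may move $f$ onto this block without changing the risk. Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[f\mid X,Xx]-\mathbb Ef\big)^2\le2I(x_A;Xx\mid X).$$
The risk is at least $\operatorname{Var}(f)$ minus the left side. ∎

*Proof of Proposition 2.* This is the usual dimension argument; see Kamath et al. (2020). Let $P$ be the orthogonal projection onto the predictor space, which is independent of $A$. The parities are orthonormal, so $\sum_A\|P\chi_A\|_2^2\le n$. The mean squared distance from $\chi_A$ to the space is at least $1-n/\binom dk$. Now use $\|f_A-\chi_A\|_2=2^{1-k/2}$ and the triangle inequality. ∎

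*Proof of Proposition 3.* Put $f'=f-f_{r-1}$. It has norm at most one and at most $2^k$ monomials. Each monomial has between $r$ and $k$ coordinates outside $U_{r-1}$. Under the random permutation, each is therefore uniform over at least $\binom{d-k}{r}$ monomials. For a fixed query $\varphi$, Cauchy–Schwarz and Parseval give
$$\mathbb E\langle\varphi,f'\rangle^2\le2^k\Big/\binom{d-k}{r}.$$
Fix the algorithm's coins and answer each query with $\langle\varphi,f_{r-1}\rangle$. The resulting queries do not depend on the permutation. Markov's inequality and a union bound show that all answers are within tolerance, except with the stated probability. ∎

## D Related Work

### D.1 Pruning

**Existence of Tickets.** Malach et al. (2020) proved that random networks contain accurate subnetworks, and Pensia et al. (2020) reduced the width overhead to a logarithmic factor. Sreenivasan et al. (2021) obtained polylogarithmic overhead for binary weights. Kumar and Natale (2026) treat quantized and continuous weights in one framework. These arguments select a mask using the target's weights.

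**Pruning by Gradients.** Score-based search was developed by Ramanujan et al. (2020) and adapted to binary networks by Diffenderfer and Kailkhura (2021). Vural and Erdogdu (2024) use gradient-based pruning of input coordinates, followed by weight training, to learn sparse features of Gaussian data. The idea that thresholding gradients saves samples is already present in their work.

### D.2 Binarization

Yin et al. (2019) analyze straight-through gradients for a Gaussian teacher model. Jeong et al. (2025) prove finite-sample recovery of one shared binary filter when the second layer is known. Ying (2026) studies stability and generalization in two-layer quantized networks. Eilers et al. (2024) and Eamaz (2026) describe straight-through training by kernels. Proposition 2 shows that no fixed kernel can account for Theorem 2.

### D.3 Feature Learning

The staircase property is due to Abbe et al. (2021). Abbe et al. (2022) showed that layerwise SGD learns generic merged-staircase functions of a fixed number of coordinates from $O(d)$ examples. Abbe et al. (2023) introduced the leap and proved the conjectured rate for a restricted family with Gaussian inputs. Joshi et al. (2024) characterize the query complexity of juntas. Guarantees for XOR and sparse parities appear in Edelman et al. (2023), Glasgow (2024) and Kou et al. (2024).

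Growing a set of relevant coordinates under a randomly biased product measure goes back to Kalai et al. (2009). Cornacchia et al. (2025) use random biases to analyze neural networks. Valiant (2015) creates biases of order $d^{-1/2}$ from uniform examples by rejection sampling. Our weights $w$ are an importance-sampling form of this idea.
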